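\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Globally Convergent Closures for Carleman Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

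\begin{abstract}
Carleman linearization replaces a polynomial differential equation by an infinite linear system. The usual truncation sets the discarded variables to zero, and in general it converges only for a short time. We show that a suitable linear closure removes this limitation. For every autonomous polynomial vector field on $\R^n$, the last block rows of the truncated matrices admit corrections of rank at most $n$ with which the computed state converges to the solution, for every initial condition and on the whole forward interval of existence. Given an a priori bound on the solution, the convergence can be made geometric at each time, with an explicit rate. On a compact set of initial states with uniformly bounded trajectories, closures of unrestricted rank can converge uniformly for all time if and only if the flow is asymptotically almost periodic. On compact subsets of the basin of an exponentially stable equilibrium, an order polylogarithmic in the inverse accuracy suffices. In contrast, no sequence of mean-square closures, Chebyshev's included, converges locally uniformly for both $x'=x^2$ and $x'=-x^2$. Our low-rank closures are explicit for scalar equations and for almost every vector field. The general constructions use a large gain that we do not estimate.
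\end{abstract}

\paragraph{Keywords:} Carleman linearization, closure problem, polynomial ODEs, global error bounds, almost periodic functions.

\section{Introduction}

Carleman \cite{Carleman} observed that the monomials in the solution of a polynomial differential equation satisfy an infinite system of linear equations. The equations of degree at most $N$ involve a few monomials of higher degree, so a finite system needs a \emph{closure}: a rule expressing those monomials as linear combinations of the retained ones. Bellman and Richardson \cite{BR} studied this choice in 1963 and proposed to minimize a mean-square error by means of orthogonal polynomials. Most later work uses the \emph{null closure}, which replaces the extra monomials by zero.

Forets and Pouly \cite{FP} gave explicit error bounds for the null closure. In general these tend to zero only up to a finite time, about $0.58$ in their Van der Pol example. They asked how to extend the range of validity, and suggested that a Chebyshev basis might be more accurate. Finite-time bounds have since been generalized and sharpened \cite{Amini,BC}. Bounds for all times are known for dissipative, stable and nonresonant systems, under smallness conditions that weigh the nonlinearity and the state against the linear part \cite{Liu,WWL,Jennings,Das}. Some restriction is unavoidable, since the null closure diverges even for the decaying solutions of $x'=-x^2$.

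Several remedies have been proposed. One can switch between local linearizations \cite{NJ}, at the price of nonlinear steps. Zhu et al.\ \cite{Zhu} resum the eigenvector expansion of the truncated system with a conformal map; they analyse logistic equations and test reaction--diffusion models numerically. Orthogonal bases are used in \cite{WM}, and Galerkin approximations of the Koopman operator converge in mean square when that operator is bounded on the chosen $L^2$ space \cite{KM}. Jungers and Tabuada \cite{JT} close the sequence of Lie derivatives of the state by a linear relation, and prove a convergence range at least that of the Taylor series. To our knowledge, it was not known whether linear closures of the Carleman system can converge wherever the solution exists.

We settle this question for autonomous polynomial systems $x'=f(x)$ in $\R^n$. As in \cite{FP}, the error is measured on the first block, that is, on the state. Our results are the following.

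\begin{itemize}
\item Every $f$ has a sequence of closures, each differing from the null closure by rank at most $n$, that converges on the whole forward domain of the flow (Corollary~\ref{cor:global}). An a priori bound on the solution gives an explicit geometric rate at every time (Theorem~\ref{thm:finite}). No equilibrium, stability, smallness or invariant region is assumed.
\item On a compact set with uniformly bounded trajectories, closures can converge uniformly on $[0,\infty)$ exactly when the flow is asymptotically almost periodic (Theorem~\ref{thm:alltime}). This covers compact subsets of the basins of asymptotically stable equilibria and of hyperbolic attracting cycles. For exponentially stable equilibria the rate is a stretched exponential (Theorem~\ref{thm:sink}).
\item A fixed orthogonal basis cannot achieve this. Every mean-square closure has an exponentially large error on decaying solutions of $x'=x^2$ or of $x'=-x^2$, over any horizon $T>4$ (Theorem~\ref{thm:nogo}).
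\end{itemize}

Two ingredients are classical. Continuing a solution by a conformal change of time goes back to Poincar\'e \cite{Poincare}, and the logarithmic substitution we use appears in Fredholm's form of Mittag-Leffler summation \cite{Fredholm}. Lemma~\ref{lem:gain} adapts the high-gain method of geometric control theory \cite{Willems}. The main new step is to show that a linear model of the flow can be imposed on the Carleman system through its closure alone, whatever cancellations occur among the Lie derivatives.

Section~\ref{sec:prelim} collects background and Section~\ref{sec:embedding} introduces closures. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, with two lemmas deferred to the appendices. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the supremum norm on $\R^n$ or $\C^n$ and for the induced matrix norm, and $x^{[j]}$ for the $j$-th Kronecker power, with $x^{[0]}=1$. The equation is
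\begin{equation}\label{eq:ode}
x'=f(x)=\sum_{j=0}^k F_jx^{[j]},\qquad x(0)=x_0\in\R^n,
\end{equation}
where the $F_j$ are constant real matrices and $f$ has degree exactly $k\ge2$. (For affine $f$ every truncation is exact.) The flow is $\varphi_t(x_0)=x(t)$, and $\Omega$ is the set of pairs $(t,x_0)$ with $t\ge0$ for which the solution exists on $[0,t]$.

Let $\Pol=\R[x_1,\dots,x_n]$, and let $\Pol_N$ be the subspace of polynomials of degree at most $N$. The Lie derivative $L=f\cdot\nabla$ raises degrees by at most $k-1$. Its leading part is $L_k=(F_kx^{[k]})\cdot\nabla$. The symbol $\partial$ denotes differentiation in time. A real polynomial $\chi(s)$ is called \emph{stable} if all solutions of $\chi(\partial)u=0$ are bounded on $[0,\infty)$.

\subsection{Complex time}

A pair $(t,x_0)\in\Omega$ is \emph{$\alpha$-admissible} if $\norm{x(s)}\le\alpha$ for $0\le s\le t$. For $\alpha>0$ put
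\begin{equation}\label{eq:sigma}
\sigma_\alpha:=\frac2\alpha\sum_{j=0}^k\norm{F_j}(2\alpha)^j .
\end{equation}

\begin{lemma}\label{lem:strip}
If $(t,x_0)$ is $\alpha$-admissible and $\sigma\ge\sigma_\alpha$, then $x$ extends analytically to $\{z\in\C:\operatorname{dist}(z,[0,t])<2/\sigma\}$, and $\norm{x(z)}\le2\alpha$ there.
\end{lemma}
\begin{proof}
On the complex ball of radius $2\alpha$ we have $\norm f\le\alpha\sigma/2$. By the Cauchy--Picard theorem, for each $s\in[0,t]$ the solution is analytic on $|z-s|<2/\sigma$ and satisfies $\norm{x(z)-x(s)}\le\alpha$. These extensions agree on the real axis, hence on all overlaps.
\end{proof}

\subsection{Asymptotically almost periodic functions}

A function from $[0,\infty)$ to a Banach space is \emph{asymptotically almost periodic} (a.a.p.) if it is the sum of an almost periodic function and a continuous function tending to zero. We use two standard descriptions \cite[Sections 4.5 and 4.7]{ABHN}.
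\begin{itemize}
\item[(A1)] The a.a.p.\ functions are the uniform limits on $[0,\infty)$ of finite sums $\sum_je^{\lambda_jt}c_j$ with $\re\lambda_j\le0$ and $c_j$ in the complexified space.
\item[(A2)] A bounded, uniformly continuous function is a.a.p.\ if and only if its left translates form a relatively compact set for the uniform norm.
\end{itemize}

\section{Carleman embedding and closures}\label{sec:embedding}

\subsection{Closures}

The blocks $y_i=x^{[i]}$ satisfy a linear system in which $y_i'$ depends on $y_{i-1},\dots,y_{i+k-1}$. Among its first $N$ block rows, only the last $k-1$ involve blocks beyond $y_N$. The entries of the blocks are monomials, so a rule for eliminating them is a projection of polynomials.

\begin{definition}
A \emph{closure of order $N$} is a linear projection $\Pi$ of $\Pol$ onto $\Pol_N$. The null closure $\Pi^0$ deletes the monomials of degree above $N$. The \emph{correction rank} of $\Pi$ is the rank of $\Pi-\Pi^0$. With $A:=\Pi L|_{\Pol_N}$, the \emph{output} and the \emph{error} are
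\[
\hat x_i(t):=(e^{tA}x_i)(x_0),\qquad \varepsilon(t):=x(t)-\hat x(t).
\]
\end{definition}

Indeed, the functions $\hat y_p(t)=(e^{tA}p)(x_0)$ solve the closed system $\hat y_p'=\hat y_{\Pi Lp}$ with $\hat y_p(0)=p(x_0)$. Its matrix is constant, and it has the same variables and initial values as the usual truncation. Every row that does not overflow is unchanged: $Ap=Lp$ whenever $p,Lp\in\Pol_N$.

\begin{lemma}\label{lem:prescribe}
If $q_1,\dots,q_\ell\in\Pol$ are linearly independent modulo $\Pol_N$ and $u_1,\dots,u_\ell\in\Pol_N$, then some closure of order $N$ and correction rank at most $\ell$ satisfies $\Pi q_i=u_i$ for all $i$.
\end{lemma}
\begin{proof}
Take linear functionals $\lambda_i$ that vanish on $\Pol_N$ and satisfy $\lambda_i(q_j)=\delta_{ij}$. Set $\Pi p=\Pi^0p+\sum_i\lambda_i(p)(u_i-\Pi^0q_i)$.
\end{proof}

\subsection{Prescribing the eigenvalues}

For $p\in\Pol$ and a real polynomial $\chi$ of degree $\nu$, let $I_\chi[p]$ be the $\Pol$-valued solution $Z$ of
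\[
\chi(\partial)Z=0,\qquad \partial^iZ(0)=L^ip\quad(0\le i<\nu).
\]
This is a linear model of the kind considered in \cite{JT}.

We call $f$ \emph{nondegenerate} if, for every $\nu\ge1$, the forms $L_k^\nu x_1,\dots,L_k^\nu x_n$ are linearly independent. This holds for $n=1$, and for $f_i=x_i^k$ in any dimension. Hence for each $\nu$ it fails only on a proper algebraic set of matrices $F_k$, and Lebesgue-almost every $f$ is nondegenerate.

\begin{proposition}\label{prop:exact}
Let $f$ be nondegenerate and let $\chi$ have degree $\nu=\lceil N/(k-1)\rceil$. Some closure of order $N$ and correction rank at most $n$ satisfies $\Pi\chi(L)x_i=0$ for all $i$. For any such closure, $e^{tA}x_i=I_\chi[x_i](t)$.
\end{proposition}
\begin{proof}
The leading forms of the $\chi(L)x_i$ are independent and have degree $1+\nu(k-1)>N$, so Lemma~\ref{lem:prescribe} applies. For $j<\nu$ we have $L^jx_i\in\Pol_N$. Therefore $A^jx_i=L^jx_i$ for $j<\nu$, and $\chi(A)x_i=\Pi\chi(L)x_i=0$.
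\end{proof}

\subsection{Reduction to free observables}\label{ssec:free}

Many systems are degenerate, for instance every system containing an equation $x_1'=x_2$. To treat them, regard $\Pol$ as a module over $\R[s]$, with $s$ acting as $L$. For $g\in\Pol^r$ and $v\in\R[s]^r$ write $v(L)g=\sum_jv_j(L)g_j$. We say that $g$ is \emph{free} if $v\mapsto v(L)g$ is injective.

Since $\R[s]$ is a principal ideal domain, the submodule generated by $x_1,\dots,x_n$ is the direct sum of a finite-dimensional $L$-invariant space $\mathcal T$ and a free module with a basis $g_1,\dots,g_r$, where $r\le n$. Write
\[
x_i=\tau_i+\sum_{j=1}^r q_{ij}(L)g_j,\qquad \tau_i\in\mathcal T .
\]
Fix $\kappa\ge0$ bounding the degrees of the $q_{ij}$, and $d_0\ge1$ such that $\Pol_{d_0}$ contains $\mathcal T$ and the $g_j$. These data depend only on $f$.

For any closure of order $N\ge d_0+\kappa(k-1)$, we have $A=L$ on $\mathcal T$ and $q_{ij}(A)g_j=q_{ij}(L)g_j$. So $\tau_i$ is propagated exactly, and
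\begin{equation}\label{eq:reduction}
\varepsilon_i(t)=\sum_{j=1}^r q_{ij}(\partial)\big[g_j(x(t))-(e^{tA}g_j)(x_0)\big].
\end{equation}
It therefore suffices to approximate the $g_j(x(t))$ together with $\kappa$ derivatives. If $r=0$, all closures of large order are exact, so in the proofs we assume $r\ge1$.

\section{Main results}\label{sec:main}

\subsection{Convergence on the interval of existence}

We place the eigenvalues at $0,-\sigma,\dots,-m\sigma$. Define $Q_0=1$ and
\[
Q_l(s):=\frac{s(s+\sigma)\cdots(s+(l-1)\sigma)}{l!\,\sigma^l},
\]
and consider the following linear system for $z_0,\dots,z_m\in\R^n$:
\begin{equation}\label{eq:newton}
z_l'=\sigma\big((l+1)z_{l+1}-l\,z_l\big),\qquad z_{m+1}:=0,\qquad z_l(0)=(Q_l(L)x)(x_0).
\end{equation}

\begin{theorem}\label{thm:finite}
Let $\alpha>0$ and $\sigma\ge\sigma_\alpha$. The following estimates hold simultaneously for all $\alpha$-admissible pairs $(t,x_0)$.
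\begin{itemize}
\item[(a)] For every $f$ and $m\ge0$, the solution of \eqref{eq:newton} satisfies
\begin{equation}\label{eq:main}
\norm{x(t)-z_0(t)}\le\E_m(t):=2\alpha\,(2e^{\sigma t}-1)\left(\frac{2e^{\sigma t}-2}{2e^{\sigma t}-1}\right)^{m+1}.
\end{equation}
\item[(b)] Let $f$ be nondegenerate, $N\ge1$ and $m+1=\lceil N/(k-1)\rceil$. Some closure of order $N$ and correction rank at most $n$ satisfies $\Pi Q_{m+1}(L)x_i=0$ for all $i$. Its output is $z_0$, so $\norm{\varepsilon(t)}\le\E_m(t)$.
\item[(c)] For every $f$ there are $N_0=N_0(f)$ and $C=C(f,\alpha)$ such that, for each $N\ge N_0$, some closure of order $N$ and correction rank at most $n$ satisfies
\begin{equation}\label{eq:general}
\norm{\varepsilon(t)}\le C(1+\sigma)^\kappa\exp\Big(\sigma t-\frac{Ne^{-\sigma t}}{4(k-1)}\Big).
\end{equation}
\end{itemize}
\end{theorem}

The hypothesis is the a priori bound used in the backward integration estimate of \cite{FP}, but the ratio in \eqref{eq:main} is below one for every $t$. The bound \eqref{eq:main} depends on $f$ only through the norms $\norm{F_j}$. Letting $\sigma$ grow slowly with $N$ removes the need to know $\alpha$.

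\begin{corollary}\label{cor:global}
For every $f$ there are closures $\Pi_N$ of order $N$ and correction rank at most $n$, depending only on $f$ and $N$, with the following property. For every compact subset of $\Omega$ and every $\gamma<1$, the error on that subset is at most $\exp(-N^\gamma)$ for all large $N$.
\end{corollary}

Both statements are proved in Section~\ref{ssec:pfinite}.

\begin{remark}
The rate must deteriorate exponentially with $t$. For $x'=x-x^2$ on $[0,1]$, put $x_0=(1-y)/2$ and $a=\coth(t/2)$. Then $\varphi_t(x_0)$ is a constant minus $\frac{a^2-1}{2(a-y)}$. By Chebyshev's formula \cite{Achieser}, the best uniform approximation of $1/(a-y)$ on $[-1,1]$ in degree $N$ has error $(a-\sqrt{a^2-1})^N/(a^2-1)$. The output of a closure of order $N$ is a polynomial of degree at most $N$ in $x_0$. So every such closure has
\[
\max_{x_0\in[0,1]}|\varepsilon(t)|\ge\tfrac12\tanh^N(t/4)\ge\tfrac12(1-2e^{-t/2})^N\qquad(t\ge2).
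\]
\end{remark}

\subsection{Convergence uniformly in time}

For a compact set $K\subset\R^n$, write $\norm{\varepsilon}_{K,\infty}$ for the supremum of $\norm{\varepsilon(t)}$ over $t\ge0$ and $x_0\in K$.

\begin{theorem}\label{thm:alltime}
Let $K$ be compact, and suppose that the solutions starting in $K$ are uniformly bounded on $[0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(i)] There are closures $\Pi_N$ of order $N$ with $\norm{\varepsilon}_{K,\infty}\to0$.
\item[(ii)] For each $\delta>0$ there are finite matrices $B,C$ and a continuous vector function $\psi$ on $K$ with $\norm{\varphi_t(x_0)-Ce^{tB}\psi(x_0)}\le\delta$ for all $t\ge0$ and $x_0\in K$.
\item[(iii)] The function $t\mapsto\varphi_t|_K\in C(K,\R^n)$ is asymptotically almost periodic.
\end{itemize}
They imply that the family $(\varphi_t|_K)_{t\ge0}$ is equicontinuous. If $K$ is forward invariant, they are equivalent to this property.
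\end{theorem}

Thus closures succeed whenever finite-dimensional linear models with continuous lifts do. The correction rank is not restricted here. Condition (iii) holds on compact subsets of the basin of an asymptotically stable equilibrium. By the existence of a continuous asymptotic phase, it also holds on compact subsets of the basin of a hyperbolic attracting cycle. For the different problem of \emph{exact} linearization, see \cite{KA,LOS}.

\begin{theorem}\label{thm:sink}
Let $x_*$ be an equilibrium at which all eigenvalues of $Df$ have negative real part, and let $K$ be a compact subset of its basin. There are $C,c,\gamma>0$, depending on $f$ and $K$, and for all large $N$ a closure of order $N$ and correction rank at most $n$, such that
\[
\norm{\varepsilon}_{K,\infty}\le C\exp(-cN^\gamma).
\]
\end{theorem}

The proofs are in Sections~\ref{ssec:palltime} and~\ref{ssec:psink}.

\subsection{Mean-square closures}

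Our closures depend on $f$. The next result, proved in Section~\ref{ssec:pnogo}, shows that a fixed orthogonal basis cannot replace them.

\begin{theorem}\label{thm:nogo}
Let $n=1$ and $T>0$. Let $\Pi$ be a closure of order $N\ge1$ such that $p=x^{N+1}-\Pi x^{N+1}$ has only real zeros. Then for some $\omega\in\{1,-1\}$ the output for $x'=\omega x^2$ satisfies
\[
\max_{0\le t\le T,\ -\omega x_0\in[0,1]}|\hat x(t)|\ \ge\ \frac{(T/4)^N}{4(1+N^2T)},
\]
although the corresponding exact solutions stay in $[-1,1]$ and tend to zero.
\end{theorem}

The hypothesis holds for every mean-square closure. By this we mean the orthogonal projection in $L^2(\mu)$, for a positive measure $\mu$ on $\R$ with infinite support and finite moments; then $p$ is an orthogonal polynomial. This includes the Chebyshev, Legendre and Hermite closures, and $\mu$ may depend on $N$. The hypothesis also holds for Taylor truncation at any real point and for interpolation at real nodes.

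\subsection{Examples}

For $x'=-x^2$ the null closure gives $\hat x(t)=x_0\sum_{j<N}(-tx_0)^j$, which diverges when $tx_0\ge1$. Since $L^jx=(-1)^jj!\,x^{j+1}$, Theorem~\ref{thm:finite}(b) replaces the rule $y_{N+1}=0$ by
\[
\sum_{j=1}^N(-1)^j\,j!\,\genfrac{[}{]}{0pt}{}{N}{j}\,\sigma^{N-j}\,y_{j+1}=0,
\]
where the brackets are unsigned Stirling numbers of the first kind. With $\sigma=8\alpha$, the output converges geometrically for all $t\ge0$ and $0\le x_0\le\alpha$.

The example of \cite{FP} is the Van der Pol oscillator $x_1'=x_2$, $x_2'=-x_1+\mu(1-x_1^2)x_2$ with $\mu>0$. It is degenerate, but it still has an explicit closure. For $\nu\ge1$ the leading form of $L^\nu x_1$ is $(-\mu x_1^2)^{\nu-1}x_2$. So at order $N=2m$ we can impose $\Pi Q_{m+1}(L)x_1=0$ by a correction of rank one. Then $\hat x_1$ is the first component of $z_0$, and $\hat x_2=\hat x_1'$. All forward solutions are bounded. Hence, for $\sigma$ large in terms of $x_0$, estimate \eqref{eq:derivative} below gives geometric convergence of both components at every $t\ge0$.

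The limit cycle of this system is hyperbolic and attracts every point except the origin. By Theorem~\ref{thm:alltime}, closures can therefore converge uniformly for all time on any compact $K\subset\R^2\setminus\{0\}$. They cannot do so on a neighbourhood of the origin, where equicontinuity fails.

\section{Proofs}\label{sec:proofs}

\subsection{Realizing a linear model by a closure}

The following lemma, proved in Appendix~\ref{app:gain}, follows a free family under $L$ until it leaves $\Pol_N$, and attaches fast stable dynamics to the resulting chains. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\R^r\subset\R[s]^r$.

\begin{lemma}\label{lem:gain}
Let $d\in\Pol_N^r$ be free. There is a finite-dimensional space $W$ with $\R^r\subset W\subset\R[s]^r$ and $v(L)d\in\Pol_N$ for all $v\in W$. It has a basis $b_{j,i}$ $(1\le j\le r,\ 0\le i\le \ell_j)$ with $\deg b_{j,i}=i$, and there are linear maps $B_\Lambda:W\to W$ such that:
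\begin{itemize}
\item[(1)] $B_\Lambda b_{j,i}=s\,b_{j,i}$ for $i<\ell_j$;
\item[(2)] the $r$ polynomials $(s\,b_{j,\ell_j})(L)d$ are linearly independent modulo $\Pol_N$;
\item[(3)] for large $\Lambda$ and all $t\ge0$, $l\ge0$ and $j'\le r$, the coefficient of $b_{j,i}$ in $\partial^le^{tB_\Lambda}\mathbf e_{j'}$ has modulus at most $C_l\Lambda^{l-i}e^{-\Lambda t/2}$, with $C_l$ independent of $\Lambda$ and $t$.
\end{itemize}
\end{lemma}

In the next two propositions $|\cdot|$ is an arbitrary norm on $\Pol_N$, and $g,\kappa,d_0$ are those of Section~\ref{ssec:free}. Constants in their proofs may depend on $N$, but not on $\Lambda$, $\eta$ or $t$.

\begin{proposition}\label{prop:companion}
Let $\chi$ be stable of degree $\nu>\kappa$, and let $N\ge d_0+\nu(k-1)$. For each $\delta>0$, some closure of order $N$ and correction rank at most $r$ satisfies
\[
\big|\partial^l\big(e^{tA}g_j-I_\chi[g_j](t)\big)\big|\le\delta\qquad(t\ge0,\ l\le\kappa,\ j\le r).
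\]
\end{proposition}
\begin{proof}
Take $\chi$ monic. The polynomials $d_j=\chi(L)g_j$ lie in $\Pol_N$ and form a free family. Apply Lemma~\ref{lem:gain} to it. By (2) and Lemma~\ref{lem:prescribe} we may prescribe
\[
\Pi\big((s\,b_{j,\ell_j})(L)d\big)=(B_\Lambda b_{j,\ell_j})(L)d\qquad(j\le r).
\]
Together with (1), this gives $A(v(L)d)=(B_\Lambda v)(L)d$ for all $v\in W$. Hence $e^{tA}d_j=(e^{tB_\Lambda}\mathbf e_j)(L)d$, and $|e^{tA}d_j|\le Ce^{-\Lambda t/2}$ by (3).

We have $A^ig_j=L^ig_j$ for $i\le\nu$. So $u(t)=e^{tA}g_j-I_\chi[g_j](t)$ satisfies $\chi(\partial)u=e^{tA}d_j$ with zero initial data. Let $G$ solve $\chi(\partial)G=0$ with $G^{(i)}(0)=0$ for $i<\nu-1$ and $G^{(\nu-1)}(0)=1$. Then
\[
\partial^lu(t)=\int_0^tG^{(l)}(t-t')\,e^{t'A}d_j\dd t'\qquad(l<\nu).
\]
Each $G^{(l)}$ is bounded because $\chi$ is stable. Thus $|\partial^lu(t)|\le C'/\Lambda$, and it remains to take $\Lambda$ large.
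\end{proof}

In dimension at least two, the last rows have room for a general linear model.

\begin{proposition}\label{prop:emulate}
Let $n\ge2$. Let $Z_1,\dots,Z_r$ be $\Pol$-valued solutions of $\chi(\partial)Z=0$, with $\chi$ stable, such that $\partial^lZ_j(0)=L^lg_j$ for $l\le\kappa$. For all large $N$ and each $\delta>0$, some closure of order $N$ satisfies
\[
\big|\partial^l\big(e^{tA}g_j-Z_j(t)\big)\big|\le\delta\qquad(t\ge0,\ l\le\kappa,\ j\le r).
\]
\end{proposition}
\begin{proof}
We first show that the map $\Pol_N\to\Pol/\Pol_N$ induced by $L$ has rank at least $N$. Number the variables so that $L_kx_1\ne0$, and consider the $(N+1)$-dimensional space of forms $h$ of degree $N$ in $x_1,x_2$. If $Lh\in\Pol_N$, then
\[
0=L_kh=h_{x_1}L_kx_1+h_{x_2}L_kx_2 .
\]
Two linearly independent binary forms of degree $N$ have a nonzero Jacobian, since by Euler's identity it equals $\pm N$ times their Wronskian on the line $x_2=1$. If both solved this equation, we would have $L_kx_1=0$. So the kernel on this space has dimension at most one, which proves the claim.

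Let $\nu=\deg\chi$. Take $N\ge r\nu+r$ so large that the $Z_j$ take values in $\Pol_N$, and apply Lemma~\ref{lem:gain} with $d=g$. By the claim there are $h_{j,i}\in\Pol_N$, for $j\le r$ and $0\le i<\nu$, such that the $Lh_{j,i}$ and the $(s\,b_{j,\ell_j})(L)g$ are jointly independent modulo $\Pol_N$. For $0<\eta\le1$, let $Z_j^\eta$ solve $\chi(\partial)Z=0$ with
\[
\partial^iZ_j^\eta(0)=p_{j,i}:=\partial^iZ_j(0)+\eta h_{j,i}\qquad(i<\nu).
\]
For all but finitely many $\eta$, the $Lp_{j,i}$ and the $(s\,b_{j,\ell_j})(L)g$ are also jointly independent modulo $\Pol_N$. Indeed, a suitable minor is a polynomial in $\eta$ with nonzero leading coefficient. We use only such $\eta$.

For $v\in\R[s]^r$ put
\[
R(v)=\sum_j\big(v_j(\partial)Z_j^\eta\big)(0)\in\Pol_N,\qquad D(v)=v(L)g-R(v).
\]
Then $D(W)\subset\Pol_N$, so Lemma~\ref{lem:prescribe} lets us prescribe
\[
\Pi Lp_{j,i}=\partial^{i+1}Z_j^\eta(0),\qquad
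\Pi\big((s\,b_{j,\ell_j})(L)g\big)=D(B_\Lambda b_{j,\ell_j})+R(s\,b_{j,\ell_j}).
\]
The first family of conditions gives $AR(v)=R(sv)$ when $\deg v<\nu$. This extends to all $v$, because $R$ vanishes on multiples of $\chi$. Hence $e^{tA}R(\mathbf e_j)=Z_j^\eta(t)$. The second family, together with (1), then gives $AD(v)=D(B_\Lambda v)$ for $v\in W$. Since $g_j=R(\mathbf e_j)+D(\mathbf e_j)$,
\[
e^{tA}g_j=Z_j^\eta(t)+D(e^{tB_\Lambda}\mathbf e_j).
\]

By stability of $\chi$, each derivative of $Z_j^\eta-Z_j$ is $O(\eta)$ uniformly in $t$. For $i\le\kappa$ we have $D(b_{j,i})=O(\eta)$, because $\deg b_{j,i}=i$ and the first $\kappa$ derivatives of $Z$ at zero are exact. For $i>\kappa$ we have $D(b_{j,i})=O(1)$. By (3), the quantity to be estimated is at most $C(\Lambda^\kappa\eta+\Lambda^{-1})$. Choose $\Lambda$ large and then $\eta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite} and Corollary~\ref{cor:global}}\label{ssec:pfinite}

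Fix an $\alpha$-admissible pair $(t,x_0)$ and $p\in\Pol$. Let $M_p$ be the maximum of $|p|$ on the complex ball of radius $2\alpha$, and put
\[
w(z)=1-e^{-\sigma z},\qquad \rho=1-\tfrac12e^{-\sigma t}.
\]
For $|w|\le\rho$, the point $z=-\sigma^{-1}\log(1-w)$ satisfies
\[
-\frac{\log2}\sigma\le\re z\le t+\frac{\log2}\sigma,\qquad|\im z|\le\frac\pi{2\sigma}.
\]
Since $(\log2)^2+\pi^2/4<4$, Lemma~\ref{lem:strip} shows that $X(w)=p(x(z))$ is analytic and bounded by $M_p$ on $|w|\le\rho$. The formal identity $e^{zs}=(1-w)^{-s/\sigma}=\sum_lQ_l(s)w^l$ identifies its Taylor coefficients, and Cauchy's inequality bounds them:
\begin{equation}\label{eq:coeff}
X(w)=\sum_{l\ge0}v_lw^l,\qquad v_l=(Q_l(L)p)(x_0),\qquad|v_l|\le M_p\rho^{-l}.
\end{equation}
The partial sum $\sum_{l\le m}v_lw(z)^l$ is a combination of $1,e^{-\sigma z},\dots,e^{-m\sigma z}$ that agrees with $p(x(z))$ up to order $m$ at $z=0$. It therefore equals $I_{Q_{m+1}}[p](z)$ evaluated at $x_0$.

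\emph{Parts (a) and (b).} We have $(w^l)'=\sigma l(w^{l-1}-w^l)$. So the first block row of the fundamental matrix of \eqref{eq:newton} is $(1,w,\dots,w^m)$, and $z_0(t)=\sum_{l\le m}z_l(0)w(t)^l$. Apply \eqref{eq:coeff} with $p=x_i$ and $M_p=2\alpha$. The error is at most $2\alpha\,\theta^{m+1}/(1-\theta)$, where
\[
\theta=\frac{w(t)}\rho=\frac{2e^{\sigma t}-2}{2e^{\sigma t}-1}.
\]
This is \eqref{eq:main}. Part (b) follows from Proposition~\ref{prop:exact}.

\emph{Part (c).} If $|z-t|\le1/(5\sigma)$, then $|w(z)-w(t)|\le(e^{1/5}-1)e^{-\sigma t}\le\frac14e^{-\sigma t}$. Hence $|w(z)|/\rho\le1-\frac14e^{-\sigma t}$. Summing the tail of \eqref{eq:coeff} on this disc and using Cauchy's inequality for derivatives, we get
\begin{equation}\label{eq:derivative}
\Big|\partial^l\big[p(x(t))-I_{Q_{m+1}}[p](t)(x_0)\big]\Big|\le4M_p\,l!\,(5\sigma)^l\exp\Big(\sigma t-\frac{m+1}4e^{-\sigma t}\Big).
\end{equation}
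Take $m+1=\lfloor(N-d_0)/(k-1)\rfloor$. This exceeds $\kappa$ for $N\ge N_0(f)$, and it is at least $N/(k-1)-d_0-1$. Apply Proposition~\ref{prop:companion} with $\chi=Q_{m+1}$, with $\delta=e^{-N}$, and with the supremum norm on the cube $\norm{x_0}\le\max(\alpha,N)$. The number $e^{-N}$ is at most the exponential in \eqref{eq:general}. So \eqref{eq:reduction} and \eqref{eq:derivative}, with $p=g_j$, give \eqref{eq:general}.

\emph{The corollary.} For large $N$ make the same construction with $\sigma=\sqrt{\log N}$ and the cube $\norm{x_0}\le N$. It depends only on $f$ and $N$. Given a compact subset of $\Omega$, there are $\alpha$ and $T$ such that all its pairs are $\alpha$-admissible and have $t\le T$. For large $N$ we have $N\ge\alpha$ and $\sigma\ge\sigma_\alpha$, so \eqref{eq:general} applies. Finally, $Ne^{-\sigma T}=N^{1-o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:alltime}}\label{ssec:palltime}

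Clearly (i) implies (ii). In (ii), the function $t\mapsto Ce^{tB}\psi$ is a bounded exponential polynomial with values in $C(K,\R^n)$. Each of its terms therefore decays or is a pure oscillation, so it is a.a.p. Uniform limits of a.a.p.\ functions are a.a.p., which gives (iii).

An a.a.p.\ function has relatively compact range, so (iii) implies equicontinuity by the Arzel\`a--Ascoli theorem. If $K$ is forward invariant, then for all $t,s,s'\ge0$,
\[
\sup_K\norm{\varphi_{t+s}-\varphi_{t+s'}}=\sup_{\varphi_t(K)}\norm{\varphi_s-\varphi_{s'}}\le\sup_K\norm{\varphi_s-\varphi_{s'}}.
\]
So equicontinuity makes the translates of the Lipschitz function $t\mapsto\varphi_t|_K$ relatively compact, and (A2) gives (iii). It remains to prove that (iii) implies (i).

\subsubsection{The case $n\ge2$}

By (A1), the function $X(t)=g\circ\varphi_t|_K$ is a.a.p. Its derivatives $\partial^lX=(L^lg)\circ\varphi_t|_K$ are bounded. Let $\phi$ be a smooth probability density supported in $[0,h]$, and put $(\phi\star X)(t)=\int\phi(s)X(t+s)\dd s$. For any exponential sum $Y$ as in (A1), we have, in supremum norms,
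\[
\norm{\partial^l(X-\phi\star Y)}\le h\,\norm{\partial^{l+1}X}+\norm{\phi^{(l)}}_{L^1}\norm{X-Y},
\]
and $\phi\star Y$ is again such a sum. So $X$ and its first $\kappa$ derivatives can be approximated, uniformly and simultaneously, by an exponential sum $Y$ and its derivatives. By the Weierstrass theorem the coefficients of $Y$ may be taken to be polynomials, and we may take $Y$ real.

Choose once and for all real combinations $u_0,\dots,u_\kappa$ of $e^{-t},\dots,e^{-(\kappa+1)t}$ with $u_i^{(l)}(0)=\delta_{il}$ for $l\le\kappa$. Set
\[
Z(t)=Y(t)+\sum_{i\le\kappa}u_i(t)\big(L^ig-\partial^iY(0)\big).
\]
The added terms are small on $K$, with their derivatives, and $\partial^lZ(0)=L^lg$ identically for $l\le\kappa$. The polynomial with a simple root at each exponent of $Z$ is real and stable, and it annihilates $Z$. By Proposition~\ref{prop:emulate} and \eqref{eq:reduction}, any given accuracy is achieved by a closure of every sufficiently large order. This proves (i).

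\subsubsection{The case $n=1$}

Bounded scalar solutions are monotone, hence convergent. An almost periodic function with a limit is constant, so (iii) implies that $\varphi_t$ converges uniformly on $K$ to some $\varphi_\infty$. Let $\alpha$ bound the trajectories and put $\sigma=\sigma_\alpha$. By Lemma~\ref{lem:strip} and Montel's theorem,
\begin{equation}\label{eq:limit}
x(\zeta/\sigma)\to\varphi_\infty(x_0)\quad\text{as }\re\zeta\to\infty,\text{ uniformly for }|\im\zeta|\le1.8\text{ and }x_0\in K.
\end{equation}
We use the closures of Theorem~\ref{thm:finite}(b). Their outputs are the partial sums of $x(t)=\sum_lv_lw(t)^l$, where $0\le w(t)<1$. By Abel's theorem it suffices to show that $S_l=v_0+\dots+v_l$ converges in $C(K)$. We estimate it as in singularity analysis \cite{FO}.

The sum $S_l$ is the coefficient of $w^l$ in $X(w)/(1-w)$, with $X$ as in \eqref{eq:coeff} for $p=x$. Substituting $w=1-e^{-\zeta}$ gives, for $l\ge2$,
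\[
S_l-\varphi_\infty(x_0)=\frac1{2\pi\ii}\oint\frac{x(\zeta/\sigma)-\varphi_\infty(x_0)}{(1-e^{-\zeta})^{l+1}}\dd\zeta .
\]
We integrate over the boundary of the rectangle $-0.8\le\re\zeta\le\log l$, $|\im\zeta|\le1.8$. Lemma~\ref{lem:strip} allows this because $0.8^2+1.8^2<4$.

The kernel $|1-e^{-\zeta}|^{-l-1}$ is at most $(e^{0.8}-1)^{-l}$ on the left side, and at most $(1-1/l)^{-l-1}\le8$ on the right side. On the horizontal sides $|1-e^{-\zeta}|\ge1+\frac15e^{-\re\zeta}$, since $\cos1.8<-\frac15$, so the kernel is at most $5e^{\re\zeta}/l$. Its integral along the contour is thus bounded in $l$, and for each fixed $c$ the part with $\re\zeta\le c$ tends to zero. By \eqref{eq:limit}, $S_l\to\varphi_\infty$ uniformly on $K$. \qed

\subsection{Proof of Theorem~\ref{thm:sink}}\label{ssec:psink}

Here we use unequally spaced eigenvalues. The required estimate is proved in Appendix~\ref{app:product}.

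\begin{lemma}\label{lem:product}
Let $\beta,\eta>0$ and $\pi/2<\psi<3\pi/4$, and let $\Gamma=\{-\beta/2+\rho e^{\pm\ii\psi}:\rho\ge0\}$. There are $b>1$ and $c_0,c,\gamma>0$ such that, for all large $m$, the polynomial
\[
\chi_m(s)=\prod_{j=1}^m\Big(1+\frac s{\mu_j}\Big),\qquad \mu_j=\frac{j^b}{c_0m^{b-1}},
\]
satisfies $|\chi_m(\lambda)|\le\exp(\eta|\lambda|-cm^\gamma)$ on $\Gamma$.
\end{lemma}

All constants below are uniform in $x_0\in K$.

\emph{Continuation to a sector.} By Lyapunov's theorem and continuity, there are a Hermitian inner product and $\beta,\vartheta_0>0$ such that
\[
\re\langle e^{\ii\vartheta}f(x_*+v),v\rangle\le-\beta\langle v,v\rangle
\]
for $|\vartheta|\le\vartheta_0$ and all $v$ in a small complex ball for that inner product. A solution starting in this ball around $x_*$ continues along each ray of angle at most $\vartheta_0$, and approaches $x_*$ like $e^{-\beta|z|}$. All solutions from $K$ are in the ball at a common time $T_0$. They are therefore analytic for $|\arg(z-T_0)|\le\vartheta_0$ and, by Lemma~\ref{lem:strip}, within a fixed distance of $[0,\infty)$. For small $\tau>0$ and $\vartheta\in(0,\pi/2)$, these two regions cover the sector $|\arg(z+\tau)|\le\vartheta$. On this sector $h(z)=(Lg_j)(x(z))$ satisfies $|h(z)|\le Ce^{-\beta\re z}$, because $(Lg_j)(x_*)=0$.

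\emph{The residual.} Put $\psi=(\pi+\vartheta)/2$. By the Laplace representation of functions analytic in a sector \cite[Section 2.6]{ABHN}, the Laplace transform $H$ of $h(\cdot-\tau)$ continues analytically to $|\arg(\lambda+\beta)|<\pi/2+\vartheta$. It is bounded on $\Gamma$, and
\[
h(t)=\frac1{2\pi\ii}\int_\Gamma H(\lambda)e^{\lambda(t+\tau)}\dd\lambda\qquad(t\ge0).
\]
On $\Gamma$ we have $\re\lambda\le-\beta/2$ and $\re\lambda\le-|\lambda|\,|\cos\psi|$. Apply Lemma~\ref{lem:product} with $\eta=\tau|\cos\psi|/2$ and differentiate under the integral. This gives
\begin{equation}\label{eq:residual}
|\chi_m(\partial)h(t)|\le Ce^{-\beta t/2}\exp(-cm^\gamma).
\end{equation}

\emph{The error.} The polynomial $\chi(s)=s\chi_m(s)$ is stable. The function $u(t)=g_j(x(t))-I_\chi[g_j](t)(x_0)$ solves $\chi_m(\partial)u'=\chi_m(\partial)h$ with zero initial data. Hence
\[
u'=E_1*\dots*E_m*\chi_m(\partial)h,\qquad E_i(t)=\mu_ie^{-\mu_it}.
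\]
The $E_i$ are probability densities on $[0,\infty)$, so $|u|\le\norm{\chi_m(\partial)h}_{L^1}$. Moreover $(E_i*y)'=\mu_i(y-E_i*y)$, and $\mu_i\le\frac12$ for $i\le\kappa$ when $m$ is large. Therefore $|\partial^lu|\le\norm{\chi_m(\partial)h}_{L^\infty}$ for $1\le l\le\kappa$. By \eqref{eq:residual}, all these quantities are $O(\exp(-cm^\gamma))$.

Take $m+1=\lfloor(N-d_0)/(k-1)\rfloor$. Apply Proposition~\ref{prop:companion} with $\delta=e^{-N}$ and the supremum norm on a cube containing $K$, and conclude by \eqref{eq:reduction}. For nondegenerate $f$ one can instead use the observables $x_i$ and Proposition~\ref{prop:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:nogo}}\label{ssec:pnogo}

Let $A=\Pi\,x^2\frac{\mathrm d}{\mathrm dx}$ and $u(t,\cdot)=e^{tA}x$ for $t\in\R$. The output for $x'=\omega x^2$ is $u(\omega t,x_0)$. If $a(t)$ is $N$ times the coefficient of $x^N$ in $u(t,\cdot)$, then
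\begin{equation}\label{eq:transport}
u_t=x^2u_x-a(t)p(x).
\end{equation}
Write $p=\sum_jp_jx^j$. We have $A^jx=j!\,x^{j+1}$ for $j<N$, and $A^Nx=N!\,(x^{N+1}-p)$. So $\chi(A)x$ is a constant, where
\[
\chi(s)=N!\sum_{j=0}^N\frac{p_{j+1}}{j!}s^j
\]
is monic of degree $N$. Hence $\chi(\partial)a=0$, with $a^{(j)}(0)=0$ for $j<N-1$ and $a^{(N-1)}(0)=N!$. Thus $a(t)/N!$ is the divided difference of $\lambda\mapsto e^{t\lambda}$ at the zeros of $\chi$. The Hermite--Genocchi formula gives
\[
a(t)=Nt^{N-1}\,\mathbb E\,e^{t\xi},
\]
where $\xi$ is a convex combination of these zeros, with weights uniformly distributed on the simplex.

The polynomial $p'$ has only real zeros, and $\chi/N!$ is obtained from it by multiplying the coefficient of $s^j$ by $1/(j+1)!$. By Laguerre's theorem on multiplier sequences \cite[Chapter VIII]{Levin}, this operation preserves the property of having only real zeros. So $\xi$ is real. Choose $\omega$ with $\omega\,\mathbb E\xi\ge0$. Jensen's inequality gives $\mathbb Ee^{\omega t\xi}\ge1$ for $t\ge0$, and therefore
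\[
\Big|\int_0^{\omega T}a(t)\dd t\Big|\ge T^N .
\]

Let $M$ be the maximum in the statement and let $J=-\omega[0,1]$. Markov's inequality gives $|u_x(\omega t,x)|\le2N^2M$ for $0\le t\le T$ and $x\in J$. A monic polynomial of degree $N+1$ has maximum modulus at least $2\cdot4^{-N-1}$ on an interval of length one. Integrating \eqref{eq:transport} from $0$ to $\omega T$ at a point of $J$ where $|p|$ is largest, we obtain $\frac12(T/4)^N\le2N^2TM+2M$. \qed

\section{Conclusion}\label{sec:conclusion}

The finite convergence horizon of Carleman linearization comes from the choice of closure. For autonomous polynomial systems, a low-rank change of the last block rows gives convergence of the state wherever the solution exists. For uniformly bounded trajectories from a compact set, asymptotic almost periodicity decides whether closures can converge uniformly in time. Several questions remain.

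\begin{itemize}
\item We have not bounded the entries of the closures or the gain $\Lambda$, so we make no claim about numerical conditioning or about the cost of quantum algorithms. The reduced system \eqref{eq:newton} needs no gain and has logarithmic norm at most $\sigma$ for every $m$. Can the full closed system be made comparably stable?
\item Our constructions use analyticity in time and do not cover measurable inputs. Theorem~\ref{thm:nogo} rules out mean-square closures for $x'=ux^2$ with $|u|\le1$. We do not know whether it also holds, in a weaker form, when $p$ has nonreal zeros.
\item We have not determined the best exponent $\gamma$ in Theorem~\ref{thm:sink}, and Theorem~\ref{thm:alltime} gives no rate for limit cycles.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Since $d$ is free, the space $V=\{v\in\R[s]^r:v(L)d\in\Pol_N\}$ is finite-dimensional. It contains $\R^r$. Let $W$ be the smallest subspace containing $\R^r$ with the property
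\[
v\in W\ \text{ and }\ sv\in V\quad\Longrightarrow\quad sv\in W .
\]
The space $V$ has this property, so $W\subset V$. Put $W'=\{v\in W:sv\in V\}$. The subspace $\R^r\oplus sW'$ of $W$ also has the property, and so $W=\R^r\oplus sW'$.

It follows that the shift $Sv=(v-v(0))/s$ maps $W$ onto $W'\subset W$. On $W$ it is nilpotent, with kernel $\R^r$. Choose a Jordan basis $b_{j,i}$, with $1\le j\le r$ and $0\le i\le \ell_j$, such that $Sb_{j,0}=0$ and $Sb_{j,i}=b_{j,i-1}$. The $b_{j,0}$ form a basis of $\R^r$, so $\deg b_{j,i}=i$. The space $W'=SW$ is spanned by the $b_{j,i}$ with $i<\ell_j$. If $s\sum_jc_jb_{j,\ell_j}\in V$, then $\sum_jc_jb_{j,\ell_j}\in W'$, and all the $c_j$ vanish. This proves (2).

Define
\begin{align*}
B_\Lambda b_{j,i}&=s\,b_{j,i}=b_{j,i+1}-b_{j,i+1}(0)\qquad(i<\ell_j),\\
B_\Lambda b_{j,\ell_j}&=-\sum_{i=0}^{\ell_j}\binom{\ell_j+1}i\Lambda^{\ell_j+1-i}\,b_{j,i}.
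\end{align*}
Then (1) holds. Each constant $b_{j,i+1}(0)$ is a fixed combination of $b_{1,0},\dots,b_{r,0}$. So in the basis $\Lambda^{-i}b_{j,i}$ the matrix of $B_\Lambda$ is $\Lambda J+O(1)$ as $\Lambda\to\infty$, where $J$ is the direct sum of the companion matrices of the polynomials $(s+1)^{\ell_j+1}$.

We have $\norm{e^{tJ}}\le Ce^{-3t/4}$. For large $\Lambda$, Gronwall's inequality shows that the matrix of $e^{tB_\Lambda}$ in this basis has norm at most $Ce^{-\Lambda t/2}$. Each time derivative multiplies the bound by $O(\Lambda)$. The coordinates of $\mathbf e_{j'}$ in this basis do not depend on $\Lambda$, and (3) follows. \qed

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Choose $a\in(\pi/(2\psi),1)$, and put $b=1/a$ and $c_0=\eta(b-1)/2$. The product $\Phi(\zeta)=\prod_{j\ge1}(1+\zeta/j^b)$ has only negative zeros, and $\lfloor\rho^a\rfloor$ of them lie in $|\zeta|\le\rho$. The classical asymptotics of such products \cite[Theorem 4.1.1]{Boas} give
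\[
\log|\Phi(\rho e^{\ii\psi})|\sim\frac{\pi\cos(a\psi)}{\sin(\pi a)}\,\rho^a\qquad(\rho\to\infty),
\]
and $\cos(a\psi)<0$. For fixed $|\zeta|$, the modulus of each factor decreases as $|\arg\zeta|$ increases to $\pi$. Hence $|\Phi(\zeta)|\le\exp(-c_1|\zeta|^a)$ for some $c_1>0$, whenever $|\arg\zeta|\ge\psi$ and $|\zeta|$ is large.

Let $\lambda\in\Gamma$ and $\zeta=c_0m^{b-1}\lambda$. Since $|\lambda|\ge\beta/2$ and $|\arg\lambda|\ge\psi$, for large $m$ we get $|\Phi(\zeta)|\le\exp(-cm^{1-a})$.

It remains to divide by the factors $1+u_j$ with $j>m$, where $u_j=\zeta/j^b$. If $|u_j|>\frac12$, then $|\lambda|>m/(2c_0)$, and for large $m$ such points of $\Gamma$ have $|\arg\lambda|\le3\pi/4$. So in all cases $|1+u_j|\ge\frac12$, and $|1+u_j|^{-1}\le1+2|u_j|\le e^{2|u_j|}$. Finally,
\[
2\sum_{j>m}|u_j|\le2c_0m^{b-1}|\lambda|\,\frac{m^{1-b}}{b-1}=\eta|\lambda|.
\]
Since $\chi_m(\lambda)=\Phi(\zeta)\prod_{j>m}(1+u_j)^{-1}$, the lemma holds with $\gamma=1-a$. \qed

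\end{document}
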